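\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{kq}{Key Question}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Exact Accuracy Limit of a Self-Funded Crowd with Private Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized Information Elicitation Without Verification (IEWV), a crowd pays for the effort of its own members. We determine how accurate such a crowd can be as its size $n$ grows. The task is binary, and signals are costly and noisy. Valuations for accuracy are private and i.i.d.\ on a finite set whose lowest value is zero. Their distribution $G$ lies in a given compact family. The same strategies must form an individually rational equilibrium without expected deficit for every distribution in the family.

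We prove that every protocol has error at least $\Phi(\tau(G))$ for every $n$, even if it observes effort and pays on the ground truth. Here $\Phi$ is explicit, and $\tau(G)$ is the length of the longest path of rising demand that starts at $G$ and stays in the family. One sequence of budget-balanced two-stage mechanisms without verification has equilibria that attain this bound in the limit, at all $G$ simultaneously. Hence the error can vanish exactly when $\tau(G)=0$. When $G$ is known, the optimal error is asymptotic to an explicit constant times $\sqrt{\ln n/n}$. This last result extends to finitely many private accuracy and cost types that are independent of valuations.
\end{abstract}

\section{Introduction}

\subsection{Motivations}

Condorcet's jury theorem says that a large group of independent, informed people is almost always right. When information takes effort, somebody has to pay for it. Research on Information Elicitation Without Verification (IEWV) shows how to do so by comparing reports with one another \cite{mrz,dg,liu,golab}. The money usually comes from a central entity. For example, the betting mechanisms of \cite{camara} make large committees well informed, but their planner has no budget constraint.

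Chen, Huang, and Huang \cite{source} removed the central entity. Their members value the accuracy of the team solution, contribute to a reward pool, and then decide whether to work. They solved the game for two members with known valuations under Equal Allocation (EA), Output Agreement (OA), and the Shapley Value (SV). With sufficiently different valuations SV performs best, but it requires observable effort. They left larger crowds and heterogeneous accuracies and costs for future work.

A decentralized crowd faces two obstacles. It cannot check answers, and each member would like the others to pay. To learn which obstacle matters, one has to optimize over all mechanisms and let members hide how much they care. This leads to two questions.

\begin{kq}
How accurate can a large self-funded crowd be, and when does the jury theorem hold for it?
\end{kq}
\begin{kq}
Which mechanism attains this accuracy, and what would verification add?
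\end{kq}

The closest earlier results concern public goods. Mailath and Postlewaite \cite{mp} showed that voluntary provision fails when the cost is proportional to the population. Hellwig \cite{hellwig} showed that it is asymptotically efficient when the cost is fixed and the distribution of valuations is known. Xi and Xie \cite{xx} located the boundary at costs of order $\sqrt n$ and showed that one known moment suffices for efficiency. Payments are bounded through each agent's influence in \cite{as}. Deterministic, exactly balanced, dominant-strategy mechanisms are characterized in \cite{ks}, and robustness to the information structure is studied in \cite{bd}. We know of no result that gives the optimal limit for an arbitrary compact family of distributions, even for an ordinary public good. Jury theorems with costly information, such as \cite{martinelli,gs}, do not allow members to pay one another.

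\subsection{Key Contributions}

We consider a binary task and i.i.d.\ private valuations on a finite set with lowest value zero.

\begin{itemize}
\item \textit{Exact Accuracy Frontier}: For every compact family of possible distributions, we find the least limiting error among protocols whose equilibrium, participation, and budget conditions hold throughout the family (Theorem~\ref{thm:main}). One sequence of mechanisms is optimal at every distribution, so no prior or minimax criterion is needed to choose it.
\item \textit{Value of Verification}: Our lower bounds allow a mediator, observed effort, and payments based on the ground truth. The matching mechanisms use a pool, sealed reports, majority rule, and output agreement. Verification therefore does not improve the optimal limit.
\item \textit{Two Extreme Cases}: If nothing is known about the distribution, a yes-or-no contribution suffices to attain the optimal limit at any given distribution (Theorem~\ref{thm:free}). If it is known, we find the optimal error rate and its constant (Theorem~\ref{thm:rate}), also for finitely many private skill types independent of valuations (Theorem~\ref{thm:skill}).
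\item \textit{Public Goods}: The same argument gives the optimal limiting provision probability of a non-excludable good with fixed cost (Corollary~\ref{cor:pg}).
\end{itemize}

The main new step is to read the incentive constraints as a differential inequality on the space of distributions, and to show that its smallest solution can be implemented. The positive results concern one specified equilibrium, and uninformative equilibria may also exist.

Section~\ref{sec:model} gives the model. Section~\ref{sec:eq} derives the equilibrium constraints, and Section~\ref{sec:perf} proves the optimality theorems. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:con} concludes.

\section{Model}\label{sec:model}

\subsection{Members' Decisions and Payoffs}

\subsubsection{Task and Effort}
There are $n$ members. The ground truth $x$ is uniform on $\{1,-1\}$. Member $m$ may exert effort ($e_m=1$) at cost $c>0$. She then privately sees a signal $s_m\in\{1,-1\}$. The noise variables $xs_m$ are i.i.d.\ and independent of $x$, with $\Pr(s_m=x)=a\in(1/2,1)$. Write
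\[
\rho=2a-1,\quad \lambda=\frac{a}{1-a},\quad I(a)=\rho\ln\lambda,\quad \kappa=\frac{c}{I(a)}.
\]
Thus $\kappa$ is the cost of one unit of Kullback--Leibler information.

\subsubsection{Valuations}
Member $m$ privately knows her valuation $V_m$, which takes one of the values $0=v_0<v_1<\dots<v_J$, where $J\ge1$. Valuations are i.i.d.\ and independent of the truth and the signals. A \emph{population} is a vector $G$ with
\[
G_j=\Pr(V_m\ge v_j),\qquad 1>G_1>\dots>G_J>0 .
\]
We put $G_0=1$ and $G_{J+1}=0$. The number $G_j$ is the demand for accuracy at price $v_j$. The true population lies in a known family $\cG$. All these parameters stay fixed as $n$ grows.

\subsubsection{Payoffs}
With team solution $x_T$ and net transfer $t_m$ to member $m$, her payoff is
\[
U_m=V_m\one\{x_T=x\}+t_m-ce_m .
\]

\subsection{Game Formulation}

A \emph{protocol} is a finite extensive-form game with chance moves, together with a strategy profile. It ends with a team solution and transfers. A valuation affects play only through its owner's choices. Until $x_T$ is fixed, the truth affects play only through signals obtained by effort.

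There are no other restrictions. A protocol may have many rounds and private messages. It may observe effort, and its transfers may depend on $x$. In particular, it may use EA, OA, or SV.

\begin{defin}[Viability]
A protocol is \emph{viable} on $\cG$ if, for every $G\in\cG$,
\begin{enumerate}
\item its strategies form a Bayesian Nash equilibrium;
\item $\E[U_m\mid V_m]\ge0$ for every member and valuation;
\item $\E\sum_m t_m\le0$.
\end{enumerate}
Its \emph{error} is $\eps(G)=\Pr(x_T\ne x)$.
\end{defin}

The game and the strategies may depend on $n$ and $\cG$, but not on the unknown $G$. Thus nobody wants to deviate, whatever belief she holds over $\cG$. This is a robustness requirement in the spirit of \cite{bm}. For $\cG=\{G\}$ it is the usual Bayesian requirement. We do not treat a single common prior over $\cG$, under which bets on correlated valuations become useful \cite{cm}.

\subsection{Incentive Allocation Mechanisms}

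Our positive results use \emph{pool mechanisms}, which have the two stages of \cite{source}. Roles are assigned in advance. A few members form a \emph{panel}, one member is the \emph{recipient} of any surplus, and the other $\bar n$ members are \emph{contributors}.

\subsubsection{Stage I}
Each contributor announces a level $i\in\{0,\dots,J\}$. Let $\hat G_j$ be the fraction who announce at least $j$. A fixed, possibly random, rule then does one of two things.
\begin{itemize}
\item It \emph{cancels} the task. Then $x_T$ is a fair coin and nobody pays.
\item It sets a target error $y$ and pledges $d_m\ge0$, where level $0$ pledges nothing. The pool $D=\sum_m d_m$ is positive and at least the panel's expected total reward $R$ at target $y$.
\end{itemize}

\subsubsection{Stage II}
The panel produces $x_T$ and earns a total reward $X$, both computed from sealed reports and lotteries. Rewards can be negative, but a panel member can decline to take part. Contributor $m$ pays
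\[
d_m+\frac{d_m}{D}(X-R),
\]
and the recipient gets $D-R$.

\subsubsection{Mechanism Properties}
Transfers sum to zero in every outcome, and a contributor's expected payment equals her pledge. Every member can avoid all payment and effort, so every equilibrium is individually rational. To prove viability, it therefore suffices to check $D\ge R$ and the equilibrium conditions. Neither the truth nor effort is ever observed.

\section{Equilibrium Analysis}\label{sec:eq}

We first find what accuracy costs and how much members will pay for it. We then show that the same cost can be approached without verification.

\subsection{The Cost of Accuracy}

Define
\[
f(y)=(1-2y)\ln\frac{1-y}{y},\qquad \alpha_k=\frac1{1+\lambda^k}\quad(k\ge0).
\]
Let $K$ be the function that is linear between consecutive points $\alpha_k$, is zero on $[1/2,1]$, and satisfies
\[
K(\alpha_k)=\kappa f(\alpha_k)=\frac{c}{\rho}\,k\,(1-2\alpha_k).
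\]
The function $f$ is strictly convex and decreases on $(0,1/2]$. Hence $K$ is convex and nonincreasing on $(0,1]$, and
\begin{equation}\label{eq:K}
\kappa f(y)\le K(y)\le\kappa\ln(1/y)+c/\rho\qquad(0<y\le1/2).
\end{equation}
The next lemma is a form of Wald's bound for sequential tests \cite{wald}.

\begin{lem}[Cost of Accuracy]\label{lem:cost}
Every protocol has $\eps>0$ and $c\,\E\sum_m e_m\ge K(\eps)$.
\end{lem}

\begin{proof}
Let $N$ be the number of signals obtained before $x_T$ is fixed, and let $S$ be their sum. Given the full history at that time, the odds of $x=1$ are $\lambda^S$, because no other factor in the likelihood depends on $x$. Therefore
\[
\eps\ge\E\alpha_{|S|}>0,\qquad \E[xS]=\E\big[|S|(1-2\alpha_{|S|})\big].
\]
Whether a signal is obtained is independent of its own noise, so $\E[xS]=\rho\,\E N$. Thus $c\,\E N=\E K(\alpha_{|S|})$, which is at least $K(\eps)$ by convexity and monotonicity.
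\end{proof}

\subsection{Equilibrium Contributions}

Fix a protocol. Its error given the valuation profile does not depend on $G$, so $\eps(G)$ is a polynomial in $G$. Let $P_{m,j}=\Pr(x_T=x\mid V_m=v_j)$. We combine Myerson's payment bound \cite{myerson} with the differentiation formula of Margulis and Russo \cite{russo}.

\begin{lem}[Free-Riding Inequality]\label{lem:free}
If a protocol is viable on $\cG$, then at every $G\in\cG$ each $P_{m,j}$ is nondecreasing in $j$, and
\begin{align}
-\frac{\partial\eps}{\partial G_j}&=\sum_m(P_{m,j}-P_{m,j-1})\ge0,\label{eq:russo}\\
K(\eps)&\le-\sum_{j=1}^J v_jG_j\frac{\partial\eps}{\partial G_j}.\label{eq:pde}
\end{align}
\end{lem}

\begin{proof}
Raising $G_j$ moves probability from $v_{j-1}$ to $v_j$ for each member. The product rule gives the equality in \eqref{eq:russo}.

Let $Y_{m,j}=\E[ce_m-t_m\mid V_m=v_j]$, and let $\Delta$ denote the difference between indices $j$ and $j-1$. Neither of these two types gains by using the other's strategy, so
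\[
v_{j-1}\Delta P_{m,j}\le\Delta Y_{m,j}\le v_j\Delta P_{m,j}.
\]
In particular, $\Delta P_{m,j}\ge0$. Individual rationality at valuation zero gives $Y_{m,0}\le0$. The budget condition now yields
\begin{align*}
c\,\E\sum_m e_m&\le\sum_m\Big(Y_{m,0}+\sum_jG_j\Delta Y_{m,j}\Big)\\
&\le\sum_jv_jG_j\sum_m\Delta P_{m,j}.
\end{align*}
Lemma~\ref{lem:cost} completes the proof.
\end{proof}

The crowd size does not appear in \eqref{eq:pde}. A population can pay for information only to the extent that a slightly more eager population would receive a more accurate answer.

\subsection{Equilibrium Effort under Output Agreement}

The panel runs a sequential test, as in \cite{gs}, and is paid by output agreement \cite{mrz,liu}. Checks are rare and stakes are high, a standard device in monitoring \cite{rahman}.

\begin{lem}[Panel]\label{lem:panel}
Let $0<\zeta<y<1/2$ and $0<\beta\le1$. There is a panel of size $O\big(\ln\frac1{y-\zeta}+\ln\frac1\zeta\big)$ in which, for all valuations, it is an equilibrium for every member who is called to exert effort and report truthfully. Its error is exactly $y$, and its expected total reward satisfies
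\[
R\le K(y-\zeta)+\beta c .
\]
\end{lem}

\begin{proof}
\emph{Construction.} Draw a threshold $k\ge0$ from two consecutive integers so that $\E\alpha_k=y-\zeta$. Then $\E K(\alpha_k)=K(y-\zeta)$. Choose $L\ge8\rho^{-2}\ln(1/\zeta)$ with $L\ge2k/\rho$ for both values of $k$. The panel consists of solvers $1,\dots,L$ and a checker $0$.

Call solvers in order until the sum of their reports $x_m$ has absolute value $k$, or until all have reported. The team solution is the majority of these reports, with a coin for ties. If $k\ge1$, then with probability $\beta$ also call the checker. In that event, each solver who was called receives $cx_mx_0/(\beta\rho^2)$, and the checker receives $cx_0x_1/\rho^2$. No other rewards are paid.

A member learns nothing about other reports beyond the fact that she is called. If she declines, her transfer is zero and a fair coin is entered as her report.

\emph{Incentives.} Suppose the others comply. Whether $m$ is called depends only on lotteries and on the noise of earlier solvers. It is therefore independent of $x$, of $s_m$, and of the noise of the member against whom she is scored.

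Let $\rho'=\E[xx_m\mid m\text{ is called}]$. Without effort $\rho'=0$. With effort $\rho'\le\rho$, and truthful reporting gives equality. If she takes part, her expected reward is $c\rho'/\rho$. So her reward net of effort cost is at most zero, and compliance attains zero.

For a fixed tie-breaking outcome, $xx_T$ is nondecreasing in each $xx_m$. Indeed, raising one step of the walk $\sum xx_m$ cannot turn a correct decision into a wrong one. Since $xx_m$ is independent of the others' noise, accuracy is nondecreasing in $\rho'$. Compliance thus maximizes both parts of her payoff.

\emph{Performance.} Without the limit $L$, the gambler's ruin formulas give error $\alpha_k$ and an expected number $k(1-2\alpha_k)/\rho$ of reports. The limit matters only if $\sum_{m\le L}xs_m<k$. By Hoeffding's inequality, this has probability at most $e^{-\rho^2L/8}\le\zeta$. So the error is at most $y$. Each call costs $c$ in expectation, which gives the bound on $R$. Finally, replace the whole procedure by a coin toss with the probability that makes the error exactly $y$.
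\end{proof}

The panel's error and reward are independent of $x$. A contributor therefore has no use for a signal.

\section{Mechanism Performance Comparison}\label{sec:perf}

We now compare pool mechanisms with all viable protocols.

\subsection{Performance under an Arbitrary Family}

We use the coordinates
\[
z_j(G)=\frac{\ln G_j}{v_j},\qquad j=1,\dots,J,
\]
and write $Z=z(\cG)$. A \emph{rising path} is a Lipschitz map $\gamma:[0,1]\to\mathbb R^J$ whose coordinates are all nondecreasing. Its \emph{length} is
\[
\Lambda(\gamma)=\int_0^1\min_j\dot\gamma_j(t)\,dt .
\]
For a compact set $A$ and $z\in A$, let $\tau_A(z)$ be the supremum of the lengths of rising paths in $A$ that start at $z$. It is nonnegative and bounded by the diameter of $A$. Put $\tau(G)=\tau_Z(z(G))$.

Next, define
\[
\Psi(y)=\int_0^y\frac{du}{K(u)},\qquad 0\le y<1/2 .
\]
Since $K$ vanishes linearly at $1/2$, the function $\Psi$ is an increasing bijection onto $[0,\infty)$. Let $\Phi$ be its inverse. Then $\Phi(0)=0$, and $\Phi'=K\circ\Phi$ on $(0,\infty)$.

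\begin{thm}[Accuracy Frontier]\label{thm:main}
Let $\cG$ be a compact set of populations.
\begin{enumerate}
\item For every $n$, every protocol viable on $\cG$ satisfies
\[
\eps(G)\ge\Phi(\tau(G))\qquad\text{for all }G\in\cG .
\]
\item There is one sequence of pool mechanisms, viable on $\cG$, whose errors satisfy
\[
\lim_{n\to\infty}\eps_n(G)=\Phi(\tau(G))\qquad\text{for all }G\in\cG .
\]
\end{enumerate}
\end{thm}

\begin{proof}[Proof of part 1]
Assume $\eps(G)<1/2$, since otherwise there is nothing to prove. We have $\partial/\partial z_j=v_jG_j\,\partial/\partial G_j$. So Lemma~\ref{lem:free} says that on $Z$,
\[
\frac{\partial\eps}{\partial z_j}\le0,\qquad-\sum_j\frac{\partial\eps}{\partial z_j}\ge K(\eps).
\]
Along a rising path $\gamma$ in $Z$ from $z(G)$, it follows that
\[
-\frac{d}{dt}\eps(\gamma(t))\ge K\big(\eps(\gamma(t))\big)\min_j\dot\gamma_j(t)
\]
almost everywhere. In particular, the error stays in $(0,1/2)$. Dividing by $K$ and integrating gives $\Psi(\eps(G))\ge\Lambda(\gamma)$. Take the supremum over $\gamma$.
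\end{proof}

For part 2, we would like to use $\Phi(\tau(\hat G))$ as the target error. However, $\tau$ can be discontinuous, and $\hat G$ need not lie in $\cG$. The next lemma handles both problems. It is analogous to the description of Lorentzian distance by steep time functions \cite{minguzzi}, and we prove it directly. Distances are in the maximum norm.

\begin{lem}[Smoothing]\label{lem:smooth}
For all small $r>0$, there is a smooth function $u_r>0$ on the open $r$-neighborhood of $Z$ such that
\[
\frac{\partial u_r}{\partial z_j}\le-r\ \text{ for all }j,\qquad-\sum_j\frac{\partial u_r}{\partial z_j}\ge1+r .
\]
Moreover, $\limsup_{r\to0}u_r(z)\le\tau_Z(z)$ for every $z\in Z$.
\end{lem}

\begin{proof}
Let $Z_r$ be the closed $2r$-neighborhood of $Z$. Take $r$ so small that every point of $Z_r$ represents a population, and hence has negative coordinates. Put $T_r=\tau_{Z_r}$.

Suppose $z\le z'$ lie in one cube of radius $2r$ centered in $Z$. Following the segment from $z$ to $z'$, and then any rising path from $z'$, shows that
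\begin{equation}\label{eq:steep}
T_r(z)\ge T_r(z')+\min_j(z'_j-z_j).
\end{equation}
So $T_r$ is bounded and monotone on each such cube, and thus Lebesgue measurable there.

Let $\bar T_r$ be the convolution of $T_r$ with a smooth probability density supported in $[-r,r]^J$. It is defined and smooth on the open $r$-neighborhood of $Z$. By averaging, it satisfies \eqref{eq:steep} whenever $z'\ge z$ is close enough to $z$. Moving along one coordinate gives $\partial\bar T_r/\partial z_j\le0$. Moving along the diagonal gives $-\sum_j\partial\bar T_r/\partial z_j\ge1$. Hence
\[
u_r(z)=\bar T_r(z)-r\sum_jz_j
\]
is positive and has the required derivatives.

Now fix $z\in Z$. For each $r$, there is a rising path $\gamma^r$ in $Z_r$ that starts within $r$ of $z$ and has $\Lambda(\gamma^r)\ge\bar T_r(z)-r$. Reparametrize it so that $\sum_j\gamma^r_j$ grows at a constant rate. This preserves its length and makes the paths uniformly Lipschitz.

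Every sequence $r\to0$ then has a subsequence along which $\gamma^r$ converges uniformly and $\dot\gamma^r$ converges weak-$*$ in $L^\infty$. The limit $\gamma$ is a rising path in $Z$ from $z$. Choose a measurable index $j(t)$ that minimizes $\dot\gamma_j(t)$. Then
\[
\Lambda(\gamma^r)\le\int_0^1\dot\gamma^r_{j(t)}(t)\,dt\longrightarrow\Lambda(\gamma)\le\tau_Z(z).
\]
This proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Fix a small $r$. On a compact neighborhood $W$ of $\cG$ inside the domain of $u_r\circ z$, define
\[
y(G)=\Phi\big(u_r(z(G))\big),\qquad b_j(G)=-\frac{\partial y}{\partial G_j}.
\]
By Lemma~\ref{lem:smooth}, each $b_j$ is continuous and positive on $W$, and
\begin{equation}\label{eq:slack}
\sum_jv_jG_jb_j(G)\ge(1+r)K(y(G)).
\end{equation}
Choose $\theta<1$ with $\theta(1+r)>1$ and $\theta v_j>v_{j-1}$ for all $j$. The set $y(W)$ is compact in $(0,1/2)$. So we can choose $\zeta,\beta>0$ with
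\begin{equation}\label{eq:afford}
K(y-\zeta)+\beta c\le\theta(1+r)K(y)\quad\text{for all }y\in y(W).
\end{equation}
One panel size, independent of $n$, serves all these targets.

\emph{Mechanism.} Cancel if $\hat G\notin W$. Otherwise set the target $y(\hat G)$, and let each contributor at level $i$ pledge
\[
\frac{\theta}{\bar n}\sum_{j=1}^{i}v_jb_j(\hat G).
\]

\emph{Budget.} The pool is $D=\theta\sum_jv_j\hat G_jb_j(\hat G)>0$. By \eqref{eq:slack}, \eqref{eq:afford}, and Lemma~\ref{lem:panel}, we have $D\ge R$.

\emph{Equilibrium.} Fix $G\in\cG$ and a contributor with valuation $v$. Suppose every other contributor announces the index of her valuation. By Hoeffding's inequality, outside an event of probability $e^{-\Omega(n^{1/3})}$, the vector $\hat G$ lies within $n^{-1/3}$ of $G$ whatever she announces. For large $n$, this cube lies in $W$. The exceptional event changes expected payoffs by $o(1/n)$.

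Raising her level from $i-1$ to $i$ adds $1/\bar n$ to $\hat G_i$ and leaves the other coordinates fixed. The functions $b_j$ are uniformly continuous. So accuracy rises by $(b_i(G)+o(1))/\bar n$, and her pledge rises by $(\theta v_ib_i(G)+o(1))/\bar n$. Her expected gain is
\[
\frac{(v-\theta v_i)\,b_i(G)+o(1)}{\bar n},
\]
uniformly in $G\in\cG$. For $v=v_j$ and large $n$, this is positive when $i\le j$ and negative when $i>j$. Thus her true level is optimal. Together with Lemma~\ref{lem:panel}, this proves viability.

\emph{Error.} For fixed $r$, the error tends to $y(G)$ uniformly on $\cG$. Let $r=r_n\to0$ so slowly that the $n$th mechanism is viable and its error is within $r_n$ of $\Phi(u_{r_n}(z(G)))$ on $\cG$. For the finitely many remaining $n$, always cancel. Lemma~\ref{lem:smooth} gives $\limsup_n\eps_n(G)\le\Phi(\tau(G))$, and part 1 gives the reverse inequality.
\end{proof}

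\begin{cor}[Jury Theorem]\label{cor:jury}
Protocols viable on a compact family $\cG$ can have vanishing error at $G\in\cG$ if and only if $\tau(G)=0$. This holds throughout $\cG$ if $\cG$ is finite, or if $\E g(V_m)$ is constant on $\cG$ for some nonconstant nondecreasing $g$ on $\{v_0,\dots,v_J\}$. It fails at every interior point of $\cG$.
\end{cor}

\begin{proof}
The equivalence is Theorem~\ref{thm:main}. A finite family contains only constant paths. If $\E g(V_m)$ is fixed and $g(v_j)>g(v_{j-1})$, then $G_j$ is constant on every rising path, so every length is zero. From an interior point, a short diagonal segment has positive length.
\end{proof}

By \eqref{eq:K}, $\Phi(\tau)\sim\kappa\tau\ln(1/\tau)$ as $\tau\to0$. Even slight uncertainty about demand can therefore leave an error that no number of members removes.

\subsection{Performance under an Unknown Population}

Suppose a protocol must be viable on all populations. This includes every protocol whose incentive, participation, and budget conditions hold at each valuation profile.

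\begin{thm}[Unknown Population]\label{thm:free}
Every protocol viable on all populations satisfies
\[
\eps(G)\ge\Phi\Big(\min_j\frac{\ln(1/G_j)}{v_j}\Big).
\]
Conversely, for each $j$ there are pool mechanisms with two levels, viable on all populations, whose errors tend to $\Phi(\ln(1/G_j)/v_j)$ for every $G$. Given the panel's equilibrium, their Stage I strategies are weakly dominant.
\end{thm}

\begin{proof}
Let $G'\ge G$ be a population. The populations with coordinates $G_j^{1-t}(G'_j)^t$ form a rising path of length $\min_j\ln(G'_j/G_j)/v_j$. Apply Theorem~\ref{thm:main} to this path and let $G'\to(1,\dots,1)$.

For the converse, fix $r\in(0,1/2)$. Each contributor says yes or no. Let $k$ be the number who say yes, and define
\[
w_k=r+\frac{1+r}{v_j}\sum_{i=k+1}^{\bar n}\frac1i .
\]
If $k<r\bar n$, cancel and put $y_k=1/2$. Otherwise set the target $y_k=\Phi(w_k)$, and let each of the $k$ members pledge $v_j(y_{k-1}-y_k)$.

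If $k-1$ others say yes, a member gains $(V_m-v_j)(y_{k-1}-y_k)$ by joining them. Since $y_k$ is nonincreasing, it is weakly dominant to say yes exactly when $V_m\ge v_j$.

For $k\ge r\bar n$, the numbers $w_k$ lie in a fixed compact subset of $(0,\infty)$. Uniformly in these $k$,
\[
D\ge v_jk\big(\Phi(w_{k-1})-\Phi(w_k)\big)=(1+r+o(1))K(y_k).
\]
With small $\zeta$ and $\beta$, Lemma~\ref{lem:panel} gives $D\ge R$ for large $n$. The error tends to $\Phi\big(r+(1+r)\ln(1/G_j)/v_j\big)$, uniformly over $G_j\ge2r$. Let $r\to0$ slowly.
\end{proof}

\subsection{Performance under a Known Population}

When $\cG=\{G\}$, the error can vanish, and we determine how fast. Define the virtual valuation
\[
\psi(v_j)=\frac{v_jG_j-v_{j+1}G_{j+1}}{G_j-G_{j+1}},\qquad 0\le j\le J,
\]
where $v_{J+1}G_{J+1}=0$. Summation by parts gives, for every function $g$,
\begin{equation}\label{eq:parts}
\E[\psi g]=\sum_{j=1}^Jv_jG_j\big(g(v_j)-g(v_{j-1})\big).
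\end{equation}
Let $h$ be the $L^2(G)$ projection of $\psi$ onto the cone of nondecreasing functions. This is Myerson's ironed virtual valuation \cite{myerson}. It satisfies
\begin{equation}\label{eq:iron}
\E[\psi g]\le\E[hg]\ \text{ for nondecreasing }g,\qquad\E[\psi\mid h]=h .
\end{equation}
The inequality holds for any projection onto a convex cone. The equality holds because adding any sufficiently small function of $h$ to $h$ keeps it in the cone.

By \eqref{eq:parts} and \eqref{eq:iron}, $\E h=0$ and $h\ne0$. Put $\sigma=(\E h^2)^{1/2}$. For $J=1$, this is $\sigma=v_1\sqrt{G_1/(1-G_1)}$.

\begin{thm}[Known Population]\label{thm:rate}
The infimum of the error over all protocols viable on $\{G\}$ is
\[
(1+o(1))\,\frac{\kappa}{2\sigma}\sqrt{\frac{\ln n}{n}} .
\]
Pool mechanisms attain this asymptotic value.
\end{thm}

The mechanism applies a threshold to the sum of virtual valuations, as in \cite{hellwig,xx}. The lower bound uses the moment argument behind the level-1 inequality for Boolean functions \cite{odonnell}.

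\begin{proof}
\emph{Lower bound.} Let $H=\sum_mh(V_m)$. By Lemma~\ref{lem:free}, \eqref{eq:parts}, \eqref{eq:iron}, and $\E H=0$,
\[
K(\eps)\le\E[H\one\{x_T=x\}]=\eps\,\E[-H\mid x_T\ne x].
\]
Put $\nu=\sigma^{-1}\sqrt{\ln n/n}$. Since $h$ is bounded, $\ln\E e^{-\nu H}=\frac12\ln n+o(1)$. Jensen's inequality gives
\[
\nu\,\E[-H\mid x_T\ne x]\le\ln\frac{\E e^{-\nu H}}{\eps}.
\]
Therefore
\begin{equation}\label{eq:lb}
\eps\ge\nu\,\frac{K(\eps)}{\ln(1/\eps)+\frac12\ln n+o(1)} .
\end{equation}
If $\eps\ge(\ln n)/\sqrt n$, the claimed bound already holds for large $n$. Otherwise $\ln(1/\eps)\ge(\frac12-o(1))\ln n$, and \eqref{eq:K} gives $K(\eps)\ge(1-o(1))\kappa\ln(1/\eps)$. The fraction in \eqref{eq:lb} is then at least $\kappa/2-o(1)$.

\emph{Mechanism.} Fix $\eta\in(0,1/2)$. Use Lemma~\ref{lem:panel} with $y=2/\sqrt n$, $\zeta=1/\sqrt n$, and $\beta=1$. Then $\bar n\sim n$ and $R\le\frac\kappa2\ln n+O(1)$. Put
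\[
\delta=(1+3\eta)\frac\kappa\sigma\sqrt{\frac{\ln n}{n}} .
\]
From now on, $H$ is the sum of $h$ over the contributors' announced valuations. Cancel the task if either of two tests fails.
\begin{itemize}
\item Test 1 fails if $H<-q$, and fails with a fixed probability if $H=-q$. Choose $q$ and this probability so that the test fails with probability exactly $\delta$ under truthful announcements.
\item Test 2 fails if $\hat G_j<(1-\eta)G_j$ for some $j$. Under truthful announcements, this has probability $e^{-\Omega(n)}$.
\end{itemize}
Let $F_i$ be the probability that both tests pass when one contributor announces $i$ and the others are truthful. It is nondecreasing in $i$. Define
\[
\pi_i=(\tfrac12-y)\sum_{j=1}^iv_j(F_j-F_{j-1}).
\]
If the task goes ahead, level $i$ pledges $\pi_i/F_i$, or zero if $F_i=0$.

\emph{Equilibrium.} Level $i$ costs $\pi_i$ in expectation. Moving from $i-1$ to $i$ changes the payoff at valuation $v$ by $(\frac12-y)(v-v_i)(F_i-F_{i-1})$. So the true level is optimal.

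\emph{Budget.} Let $\varphi_1$ be the probability of passing Test 1 given the announcements, and let $\varphi$ be that of passing both tests. With sums over contributors,
\begin{align*}
\bar n\sum_jv_jG_j(F_j-F_{j-1})&=\E\Big[\varphi\sum_m\psi(V_m)\Big]\\
&=\E[\varphi_1H]+o(1)\ \ge\ q\delta+o(1).
\end{align*}
The first equality is \eqref{eq:parts}. The second uses the bound for Test 2 and $\E[\psi\mid h]=h$. The inequality follows from $\E[\varphi_1H]=-\E[(1-\varphi_1)H]$.

We use the moderate deviation theorem \cite[Thm.~3.7.1]{dz}. For a sum $H$ of $\bar n\sim n$ bounded i.i.d.\ variables with mean zero and variance $\sigma^2>0$, and for fixed $s>0$, it gives
\[
\Pr\big(H\le-s\sigma\sqrt{n\ln n}\big)=n^{-s^2/2+o(1)} .
\]
For each $s<1$, this eventually exceeds $\delta$. Hence $q\ge(1-o(1))\sigma\sqrt{n\ln n}$. Each pledge at level $i$ is at least $\pi_i$. So whenever both tests pass,
\begin{align*}
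D&\ge(\tfrac12-y)\,\bar n\sum_jv_j\hat G_j(F_j-F_{j-1})\\
&\ge(1-\eta)(1+3\eta)\big(\tfrac\kappa2-o(1)\big)\ln n .
\end{align*}
Since $(1-\eta)(1+3\eta)>1$, we have $D\ge R$ for large $n$.

\emph{Error.} The error is at most $\delta/2+y+e^{-\Omega(n)}=(1+o(1))\delta/2$. Let $\eta\to0$ slowly.
\end{proof}

In this mechanism, almost all errors come from cancelled tasks. The small chance of cancellation is what makes members willing to pay.

\begin{cor}[Social Welfare]
Let $\mu=\E V_m$. Under Theorem~\ref{thm:main}, the best limiting welfare per member at $G$ is $\mu(1-\Phi(\tau(G)))$. For a known population, the best total welfare is
\[
n\mu-(1+o(1))\frac{\mu\kappa}{2\sigma}\sqrt{n\ln n}.
\]
The pool mechanisms of Theorems~\ref{thm:main} and~\ref{thm:rate} attain these values.
\end{cor}

\begin{proof}
By Hoeffding's inequality,
\[
\E\Big[\sum_mV_m\one\{x_T\ne x\}\Big]=\big(n\mu+O(n^{2/3})\big)\eps+o(1).
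\]
The welfare of a viable protocol is at most $n\mu$ minus this quantity. The two pool mechanisms balance the budget, and lose only a further $O(1)$ and $O(\ln n)$ to effort for fixed $r$ and $\eta$. We may let $r$ and $\eta$ tend to zero slowly enough that these losses remain negligible.
\end{proof}

\subsection{Performance under Private Accuracies and Costs}

Suppose member $m$ also privately knows her \emph{skill} $(a_m,c_m)$. Skills are i.i.d., independent of valuations, and drawn from a known distribution with finite support in $(1/2,1)\times(0,\infty)$. The equilibrium and participation conditions now apply to each pair of valuation and skill.

\begin{thm}[Private Skills]\label{thm:skill}
In this model, Theorem~\ref{thm:rate} holds with $\kappa=\min c/I(a)$, where the minimum is over the support of the skill distribution.
\end{thm}

\begin{proof}
\emph{Lower bound.} In the proof of Lemma~\ref{lem:cost}, condition also on the skills, and let $S$ be the sum of $s_m\ln\frac{a_m}{1-a_m}$ over the signals obtained. The posterior odds are $e^S$, so
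\[
\E f\Big(\frac1{1+e^{|S|}}\Big)=\E[xS]\le\E\sum_me_mI(a_m).
\]
The expected effort cost is therefore at least $\kappa f(\eps)$ when $\eps\le1/2$. The payment bound in Lemma~\ref{lem:free} holds for each value of a member's own skill, and independence lets us average it. The lower bound of Theorem~\ref{thm:rate} follows with $\kappa f$ in place of $K$.

\emph{Mechanism.} Let $(a^*,c^*)$ attain $\kappa$, and let $\ell$ be the tangent line to $\kappa I$ at $a^*$. It is increasing, and $\ell(a^*)=c^*$. Since $I$ is strictly convex, $\ell(1/2)<0$ and $\ell(a)<c$ for every other skill $(a,c)$. Choose $\xi>0$ so that all these strict inequalities have a margin of at least $2\xi$.

Reserve $Q=\lceil n^{1/4}\rceil$ members for Stage II. Each privately chooses whether to volunteer, and volunteering is binding. If there are too few volunteers to fill the panel, toss a coin and pay no rewards. Otherwise assign volunteers at random to the panel used in Theorem~\ref{thm:rate}, designed for accuracy $a^*$. A member is told only whether she is called. A member who reports $x_m$ and is scored against the report $x'$ now receives
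\[
\xi+\ell\Big(\frac12+\frac{x_mx'}{2(2a^*-1)}\Big).
\]

\emph{Equilibrium.} Prescribe that exactly the members with skill $(a^*,c^*)$ volunteer, and that they work and report truthfully. As in Lemma~\ref{lem:panel}, a report that is correct with probability $a'$ earns $\xi+\ell(a')$ in expectation. Net of effort cost, a prescribed volunteer earns $\xi$ when called. Every other combination of skill and pure reporting plan earns at most $-\xi$.

Condition on reaching Stage II. For large $n$, a volunteer is called with probability at least $1/(2Q)$. So every pure deviation loses at least $\xi/(2Q)$ in reward net of cost. It can raise accuracy by at most the equilibrium error, which is $2/\sqrt n+e^{-\Omega(Q)}=o(1/Q)$. Valuations are bounded, so no deviation is profitable.

\emph{Budget and error.} The expected reward is at most $(1+\xi/c^*)(\frac\kappa2+o(1))\ln n$. Take $\xi$ so small that $1+\xi/c^*<(1-\eta)(1+3\eta)$. Stage I of Theorem~\ref{thm:rate} then applies, with $y$ equal to this panel's error.
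\end{proof}

\subsection{Application to Public Goods}

Replace the task by an indivisible, non-excludable good with fixed cost $C>0$. Member $m$ gets $V_m$ if it is built. The budget condition becomes $\E[\sum_mt_m+C\one\{\text{built}\}]\le0$. Valuations are as in Section~\ref{sec:model}.

\begin{cor}[Provision Frontier]\label{cor:pg}
Every protocol viable on a compact family $\cG$ builds the good with probability at most $e^{-C\tau(G)}$ at each $G\in\cG$. One sequence of viable mechanisms attains this bound in the limit throughout $\cG$. For protocols viable on all populations, the bound is $\max_jG_j^{C/v_j}$, and dominant-strategy mechanisms attain it in the limit at any given $G$.
\end{cor}

\begin{proof}
Let $\eps$ be the probability of not building. The expected cost is exactly $K(\eps)=C(1-\eps)$, which replaces Lemma~\ref{lem:cost}. Building with probability $1-y$ replaces Lemma~\ref{lem:panel}. The proofs of Lemma~\ref{lem:free} and Theorems~\ref{thm:main} and~\ref{thm:free} then apply with the cancellation error $1/2$ replaced by $1$. Here $\Phi(\tau)=1-e^{-C\tau}$.
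\end{proof}

\section{Numerical Results}\label{sec:num}

We evaluate the formulas at $a=0.8$ and $c=0.18$, values used in \cite{source}. A member has valuation $2$ with probability $G_1=0.4$ and valuation $0$ otherwise. Suppose $G_1$ is known only to lie in an interval with upper end $\bar G$. Then $\tau=\frac12\ln(\bar G/0.4)$, and the lower end plays no role.

\begin{table}[h]
\centering
\caption{Least Limiting Error When $G_1=0.4$.}
\label{tbl:num}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\bar G$ & $0.40$ & $0.42$ & $0.50$ & $0.60$ & $\to1$\\ \hline
$\tau$ & $0$ & $0.024$ & $0.112$ & $0.203$ & $0.458$\\ \hline
$\Phi(\tau)$ & $0$ & $2.4\%$ & $7.6\%$ & $11.6\%$ & $18.9\%$\\ \hline
\end{tabular}
\end{table}

If $G_1$ is known, the optimal error is asymptotic to about $0.066\sqrt{\ln n/n}$. Table~\ref{tbl:num} shows that two percentage points of uncertainty raise the limit to $2.4\%$. With no knowledge of $G_1$, a crowd of any size errs at least $18.9\%$ of the time. A single member who exerts effort errs $20\%$ of the time.

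\section{Conclusion}\label{sec:con}

For binary tasks and finitely many private valuations starting at zero, we have found the optimal limiting error of a self-funded crowd under any compact family of populations. It is determined by the cost of information and by how far demand could rise within the family. Verification does not improve this limit, and for a known population it does not improve the leading constant either.

Our mechanisms require commitment to the rules, sealed reports, and risk-neutral members who can cover their bets. We have not addressed collusion or equilibrium selection. Continuous valuations, and the convergence rate for general families with $\tau=0$, remain open.

\end{document}
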